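\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathfrak{D}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Ill-posed proximal optimal transport flows]{Proximal Optimal Transport Flows Can Lose Uniqueness and the Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The proximal optimal transport divergence of Baptista, Birmpa, Katsoulakis, Rey-Bellet and Zhang has a unique intermediate measure and a unique first variation. We ask whether its gradient flow is unique too, for the quadratic cost, the Kullback-Leibler divergence and compactly supported data. On the line it is, for every target and every initial density. In each dimension $d\ge2$, and for each finite positive regularization parameter, we construct a smooth initial density and a smooth target for which the flow has a continuum of solutions. We also construct a target with six atoms, and an initial density in every $L^q$ with $q<\infty$, for which the generative particle scheme has no deterministic limit: started from $M$ independent samples, with step size at most $1/M$, its empirical measure at a fixed time remains random as $M\to\infty$. Both examples are cascades of switches, in which a small change of weights redirects a larger mass.
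\end{abstract}

\maketitle

\section{Introduction}
Many generative algorithms move samples of a source distribution along the gradient of a discrepancy from a target. Such an algorithm is usually described by a single curve of probability measures, which the particles are expected to follow when there are many of them. For this to be correct, the source and the target must determine the curve.

In this paper we study that question for the \emph{proximal optimal transport (OT) divergence} of Baptista et al.~\cite{BBKRZ}, with quadratic cost and Kullback-Leibler (KL) penalty,
\begin{equation}\label{eq:div}
\D_\varepsilon(P\|Q)=\min_R\Big\{\tfrac12W_2^2(P,R)+\varepsilon\,\D_{\mathrm{KL}}(R\|Q)\Big\},\qquad 0<\varepsilon<\infty .
\end{equation}
For compactly supported measures, they prove that the minimizer is unique, that the dual optimizers are unique up to a constant, and that a first variation $\phi_P$ exists for every $P$, however singular $Q$ may be. They present this as a source of algorithmic stability. In \cite[Section 6]{BBKRZ} they formally introduce the flow
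\begin{equation}\label{eq:flow}
\partial_tP_t=\operatorname{div}(P_t\nabla\phi_{P_t})
\end{equation}
and a particle scheme for it. We show that their uniqueness results extend to the flow in dimension one, and in no higher dimension.

\subsection{How far does uniqueness extend?}
All measures below have compact support.
\medskip
\begin{itemize}
\item{\bf Uniqueness on the line:} For $d=1$, any target and any initial density, \eqref{eq:flow} has exactly one solution. The Kolmogorov distance between two solutions does not increase (Theorem~\ref{thm:line}).
\medskip
\item{\bf Non-uniqueness for smooth data:} For every $d\ge2$ and every $\varepsilon$ there are densities $P_0,Q\in C_c^\infty(\R^d)$ with a continuum of solutions (Theorem~\ref{thm:smooth}). They all satisfy the energy identity, and along each of them the potentials and the optimal map are unique at all times. The KL term is responsible, since the flow of $\frac12W_2^2(\cdot,Q)$ is unique for every initial density.
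\medskip
\item{\bf Failure of the law of large numbers:} For every $d\ge2$ and every $\varepsilon$ there are a six-point target and an initial density in $\bigcap_{q<\infty}L^q$ with the following property. If the scheme is run with $M$ independent samples and step size at most $1/M$, the sampling error of order $M^{-1/2}$ grows within a fixed time to a size independent of $M$, with probability bounded below (Theorem~\ref{thm:particles}).
\end{itemize}

\subsection{Related work}
The scheme of \cite{BBKRZ} extends that of Gu et al.~\cite{Gu}, who use the $1$-Wasserstein cost and leave the PDE theory aside. Caucheteux, Bonet and Korba \cite{CBK} compute the Wasserstein gradient of \eqref{eq:div} and study its descent step. The closest analysis is by Leclerc, M\'erigot, Santambrogio and Stra \cite{LMSS}, who move particles along the Moreau-Yosida regularization of the entropy and let the regularization vanish. They note that semiconcavity keeps trajectories apart but gives no uniqueness; we use this expansion property to prove existence. We know of no earlier example of non-uniqueness for \eqref{eq:flow} from an initial density.

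Positive results are available for neighboring problems. The flow of the Sinkhorn divergence, another entropic regularization of OT, is unique on compact convex sets \cite{CCL}. The Wasserstein proximal operator is nonexpansive for energies that are convex along generalized geodesics \cite{CCFDNS}. It also obeys an $L^1$ contraction principle for a class of integral energies \cite{JKT}, and our Lemmas~\ref{lem:kolmogorov} and~\ref{lem:static} are comparison arguments of the same kind.

Non-uniqueness for other mean-field equations goes back at least to Scheutzow \cite{Sch}. The idea of letting events accumulate at time zero is also known, from Depauw's transport example \cite{Dep} and from the sticky particles of Bressan and Nguyen \cite{BN}. So is the survival of vanishing noise at a point of non-uniqueness \cite{BB}. The new ingredient here is an amplifier built from optimal transport and KL re-weighting alone, which is robust enough to be smoothed and sampled.

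\subsection{Organization}
Section~\ref{sec:flow} defines the flow and states the main theorems. Section~\ref{sec:circuits} develops the mechanism, and Section~\ref{sec:examples} gives two instances of it. The proofs are in Appendices~\ref{app:flow}--\ref{app:examples}.
\medskip

\paragraph*{\textbf{Notation}} We write $K$ for a closed ball containing all supports, $\mathcal P(K)$ for the probability measures on $K$ with the weak topology, and $B(x,r)$ for a closed ball. An absolutely continuous measure is identified with its density. On $\R$, $F_P$ is the distribution function of $P$.

\section{Gradient flows of proximal OT divergences}\label{sec:flow}

\subsection{Definition of the flow and of the particle scheme}
We use the following facts from \cite[Theorems 3.1, 3.3 and Lemma C.1]{BBKRZ}, applied on $K\times\supp Q$. Problem \eqref{eq:div} has a unique minimizer $R_P$. The dual problem is to maximize $\E_P[\phi]-\varepsilon\log\E_Q[e^{-\psi/\varepsilon}]$ over continuous pairs with $\phi(x)+\psi(y)\le\frac12|x-y|^2$. It has a maximizer $(\phi_P,\psi_P)$ whose entries are transforms of each other for this cost, so $\psi_P$ is $\operatorname{diam}(K)$-Lipschitz. The normalization $\E_Q[e^{-\psi_P/\varepsilon}]=1$ determines $\psi_P$, and
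\begin{equation}\label{eq:gibbs}
dR_P=e^{-\psi_P/\varepsilon}dQ .
\end{equation}
The pair is also optimal for the transport between $P$ and $R_P$. We extend $\phi_P$ to $\R^d$ as in \cite[Section 4]{BBKRZ}, so that
\begin{equation}\label{eq:Phi}
\Phi_P(x):=\tfrac12|x|^2-\phi_P(x)=\max_{y\in\supp Q}\big\{x\cdot y-\tfrac12|y|^2+\psi_P(y)\big\}.
\end{equation}
An optimal plan sends $x$ only to maximizers in \eqref{eq:Phi}, and $\partial\Phi_P(x)$ is their convex hull. If $P$ has a density, $\nabla\Phi_P$ is the optimal map from $P$ to $R_P$.

\begin{definition}
A \emph{solution} is a weakly continuous curve $(P_t)_{t\ge0}$ of probability densities, supported in a fixed ball, that satisfies \eqref{eq:flow} in the sense of distributions. The \emph{scheme} with step $h>0$ is
\begin{equation}\label{eq:scheme}
\dot X_t=Y_k-X_t\quad\text{for } kh\le t<(k+1)h,\qquad Y_k\in\partial\Phi_{P_{kh}}(X_{kh}),
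\end{equation}
where $P_t$ is the distribution of the particles $X_t$. For finitely many particles, $P_t$ is their empirical measure.
\end{definition}

At grid times \eqref{eq:scheme} is the Euler scheme of \cite[Section 6]{BBKRZ} with $\Delta t=1-e^{-h}$. Where $\phi_P$ is not differentiable, we allow any measurable choice of $Y_k$.

\begin{proposition}[\bf Existence and dissipation]\label{prop:exist}\leavevmode
\begin{itemize}
\item[$(a)$] If probability densities $P_0^k$ on $K$ converge to $P_0$ in $L^1$ and $h_k\to0$, then a subsequence of the schemes converges weakly, at every time, to a solution starting from $P_0$.
\item[$(b)$] For fixed $h$ and $t$, the map $P_0\mapsto P_t$ of the scheme is continuous from $L^1$ to $\mathcal P(K)$.
\item[$(c)$] Along every solution, $\D_\varepsilon(P_t\|Q)$ is Lipschitz in $t$, with derivative $-\E_{P_t}|\nabla\phi_{P_t}|^2$ for almost every $t$.
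\end{itemize}
\end{proposition}

\subsection{The flow is unique on the line}

\begin{theorem}[\bf Uniqueness in dimension one]\label{thm:line}
Let $d=1$, $0<\varepsilon<\infty$, and let $Q$ be any compactly supported probability measure. Any two solutions satisfy
\[
\|F_{P_t}-F_{\tilde P_t}\|_\infty\le\|F_{P_0}-F_{\tilde P_0}\|_\infty\qquad\text{for all }t\ge0 .
\]
In particular, each compactly supported initial density has exactly one solution.
\end{theorem}

\begin{remark}[The transport endpoint]
At $\varepsilon=\infty$ the energy is $\frac12W_2^2(\cdot,Q)$, and uniqueness holds in all dimensions. Indeed, the proof of Proposition~\ref{prop:exist}$(c)$ gives $W_2(P_t,Q)=e^{-t}W_2(P_0,Q)$, and this quantity bounds the speed of the curve. So $P_t$ is the point with parameter $1-e^{-t}$ on the geodesic from $P_0$ to $Q$. The geodesic is unique because $P_0$ has a density.
\end{remark}

\subsection{Uniqueness and the law of large numbers fail from dimension two on}

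\begin{theorem}[\bf Non-uniqueness for smooth data]\label{thm:smooth}
Let $d\ge2$ and $0<\varepsilon<\infty$. There are probability densities $P_0,Q\in C_c^\infty(\R^d)$ and a time $T>0$ such that \eqref{eq:flow} has a continuum of solutions that start from $P_0$ and are pairwise distinct at time $T$. Each is a limit of schemes whose steps tend to zero and whose initial densities converge to $P_0$ in every $C^k$.
\end{theorem}

One could still hope that the particle scheme selects one solution. The next theorem rules this out in general, even for a fixed finite target that is known exactly.

\begin{theorem}[\bf No deterministic particle limit]\label{thm:particles}
Let $d\ge2$ and $0<\varepsilon<\infty$. There are a probability measure $Q$ with six atoms, a compactly supported density $P_0\in\bigcap_{q<\infty}L^q(\R^d)$, and constants $T,c_0,M_0>0$ with the following properties.
\begin{itemize}
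\item[$(a)$] The flow \eqref{eq:flow} has a continuum of solutions starting from $P_0$.
\item[$(b)$] Let $\widehat P^M_t$ be the empirical measure of the scheme started from $M\ge M_0$ independent samples of $P_0$, with any step $h\le1/M$. Then
\[
\Prob\big(W_2(\widehat P^M_T,\nu)\ge c_0\big)\ge c_0\qquad\text{for every probability measure }\nu .
\]
\end{itemize}
\end{theorem}

\begin{remark}[Scope]
Both targets have disconnected support, the six atoms have unequal weights, and $c_0$ is very small. We prove no non-uniqueness for log-concave targets, or for a finite target with a bounded initial density. The examples contradict no theorem of \cite{BBKRZ}. They show that a well-posedness theory needs hypotheses beyond those under which the first variation exists, and beyond smoothness of the data.
\end{remark}

\section{Switching circuits produce non-unique flows}\label{sec:circuits}

In Sections~\ref{sec:circuits} and~\ref{sec:examples} we take $d=2$ and $\varepsilon=1$. We begin with an informal description. When $Q$ is discrete, each particle moves toward the atom with the highest score in \eqref{eq:Phi}. By \eqref{eq:gibbs}, the score of an atom drops when it receives more mass. An atom can lie outside its own cell, so particles moving toward it can leave the cell.

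We aim a thin pulse of mass at a point where this cell meets two others. The first of the two to overtake it keeps the pulse. If they gain on it at very different rates, a tiny change in the load of the first cell changes the winner. The pulse then changes the load that decides the fate of a heavier pulse. We arrange infinitely many such decisions at times accumulating at zero, so that none of them is the first.

\subsection{Definition of a circuit}
Fix $\Lambda>1$ and a large integer $n_0$. For $n\ge n_0$ put
\[
\delta_n=\Lambda^{-n},\quad \Theta_n=\delta_n^{3/4},\quad \omega_n=e^{-\sqrt n}\delta_n,\quad I_n=\Big[\frac1{n+1},\frac1n\Big],\quad T=\frac2{n_0}.
\]
The positive constants $c,C$ may change from line to line. They do not depend on $n$, on $n_0$, or on the cutoff $N$ introduced below. The integer $n_0$ is chosen large in terms of these constants, and $o(\cdot)$ and $\ll$ refer to $n_0\to\infty$, uniformly in $n\ge n_0$. For every $C$,
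\begin{equation}\label{eq:scales}
n^C\Theta_n\delta_n\ll\omega_n\ll n^{-C}\delta_n,\qquad n^C\delta_n\ll\Theta_n\ll n^{-C}.
\end{equation}

Consider a finite or countable set of \emph{sites}. Site $i$ has a position $y_i\in\R^2$, a scale $\ell_i\in(0,1]$, a mass $m_i>0$ and a score $S_i(x)=x\cdot y_i+a_i$, where $\sum m_i=1$ and $|y_i|+|a_i|\le C$. For each $n\ge n_0$ there are a pulse mass $\mu_n>0$ and a \emph{switch} $J_n=\{i_n^0,i_n^+,i_n^-\}$, made of a source and two exits. Every site belongs to some switch. Set $L_n=\ell_{i_n^0}$ and
\[
g_n^\pm=S_{i_n^\pm}-S_{i_n^0},\quad \alpha_n^\pm=g_n^\pm(y_{i_n^0}),\quad \beta_n^\pm=|\nabla g_n^\pm|^2,\quad \tau_n^\pm(b)=\frac{b_{i_n^\pm}-b_{i_n^0}}{\alpha_n^\pm}.
\]
Here $b$ is a vector of score corrections. To first order, $\tau_n^\pm(b)$ measures how much earlier the exit $\pm$ overtakes the source.

For $\sigma\in\{+,-\}$, the \emph{script} $\sigma$ moves pulse $n$ to its exit $\sigma$ during $I_n$. The loads and corrections of the script are
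\[
m_i^\sigma(t)=m_i+\sum_n\mu_n\frac{|I_n\cap[0,t]|}{|I_n|}\big(\mathbf 1_{i=i_n^\sigma}-\mathbf 1_{i=i_n^0}\big),\qquad b_i^\sigma(t)=\log\frac{m_i}{m_i^\sigma(t)} .
\]
We write $\bar b=(b^++b^-)/2$.

\begin{definition}
These data form a \emph{circuit} if the following hold.
\begin{itemize}
\item[\bf C1] ({\bf Switches}) We have $L_n\ge n^{-C}$. The scales of the sites of $J_n$ and the lengths $|\nabla g_n^\pm|$ lie in $[cL_n,CL_n]$. Moreover $\nabla g_n^+\perp\nabla g_n^-$, and
\[
\gamma_n:=\min_{\pm}\min\{\alpha_n^\pm,\ \alpha_n^\pm+\beta_n^\pm-\alpha_n^\mp\}\ge cL_n^3 .
\]
\item[\bf C2] ({\bf Isolation}) The common zero $z_n$ of $g_n^\pm$ satisfies $|z_n-y_{i_n^0}|\le CL_n$. On $U_n=B(z_n,cL_n)$,
\[
\max_{i\in J_n}S_i-S_j\ge c(L_n^2+\ell_j^2)\qquad\text{for all }j\notin J_n .
\]
\item[\bf C3] ({\bf Gain}) We have $\mu_n\le C\delta_nm_i$ for $i\in J_n$, and
\[
G_n(t):=(\tau_n^+-\tau_n^-)\big(b^+(t)-b^-(t)\big)\ge c\delta_n\qquad\text{for all }t\in I_n .
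\]
\end{itemize}
\end{definition}
The expression $G_n$ is unchanged when the roles of $+$ and $-$ are exchanged.

\subsection{The target and the initial density of a circuit}
For each site $i$ choose a switch $J_n$ containing it. Since $g_n^\pm$ are orthogonal coordinates centered at $z_n$, there is a ball $V_i\subset U_n$ of radius $c\ell_i$ on which
\begin{equation}\label{eq:anchor}
S_i-S_j\ge c(\ell_i^2+\ell_j^2)\qquad\text{for all }j\ne i .
\end{equation}
Adding this inequality on $V_i$ to its counterpart on $V_j$ gives $|y_i-y_j|\ge c(\ell_i^2+\ell_j^2)$. Put $r_i=\inf\{\omega_n:i\in J_n\}$, so that $r_i=o(\ell_i^2)$. The \emph{clusters} $B(y_i,r_i)$ are therefore disjoint. Let $\chi$ be a smooth probability density supported in the unit ball, let $\chi_r$ be its dilation to radius $r$, and let $\chi_0$ be the point mass at the origin. The target is the probability measure
\begin{equation}\label{eq:Q}
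Q=\frac1Z\sum_im_i\,e^{a_i+|y_i|^2/2}\,\chi_{r_i}(\cdot-y_i).
\end{equation}

The initial density $P_0$ is the sum of the following anchors and pulses.
\begin{itemize}
\item \emph{Anchor $i$} is a copy of $\chi$ fitted to the concentric half ball $\frac12V_i$, with mass $m_i-\sum_{n:\,i_n^0=i}\mu_n>0$.
\item \emph{Pulse $n$} has mass $\mu_n$. Its particles carry a label $p$, uniform on $I_n$, and have conditional density $\chi_{\omega_n}(\cdot-x_n(p))$, where
\begin{equation}\label{eq:pulse}
x_n(p)=y_{i_n^0}+e^p\big(z_n(p)-y_{i_n^0}\big),\qquad g_n^\pm(z_n(p))=-\alpha_n^\pm\tau_n^\pm(\bar b(p)).
\end{equation}
\end{itemize}
The second equation defines $z_n(p)$. Thus a particle that leaves $x_n(p)$ toward the source arrives at time $p$ midway between the triple points of the two scripts.

For any $P\in\mathcal P(K)$, define the loads $R_i=R_P(B(y_i,r_i))$ and the corrections $b_i(P)=\log(m_i/R_i)$.

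\subsection{The scheme can follow either script}
A \emph{population} is any distribution of anchor particles, located in their balls $\frac12V_i$, and of labelled pulse particles, located in their balls $B(x_n(p),\omega_n)$. We require that the positions have a density, unless $Q$ has finite support.

Given $N\ge n_0$ and $\sigma$, we assign to each particle a set $A_t$ of \emph{allowed} sites. For anchor $i$ it is $\{i\}$. For a pulse $n>N$ it consists of all sites. For a pulse $n\le N$ it is
\[
\{i_n^0\}\ \text{ if }t<p-\Theta_n,\qquad J_n\ \text{ if }|t-p|\le\Theta_n,\qquad \{i_n^\sigma\}\ \text{ if }t>p+\Theta_n .
\]
Let $\underline R_i(t)$ be the mass of the particles with $A_t=\{i\}$, and let $\overline R_i(t)$ be the mass of those with $i\in A_t$. A vector $b$ is \emph{feasible at time $t$} if $\underline R_i(t)\le m_ie^{-b_i}\le\overline R_i(t)$ for all $i$.

\begin{proposition}[\bf Tracking a script]\label{prop:track}
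Suppose that a population of a circuit satisfies the following conditions.
\begin{itemize}
\item[\bf H1] For all $i$ and $t\le T$, $m_ie^{-E_i(t)}\le\underline R_i(t)\le\overline R_i(t)\le m_ie^{E_i(t)}$, where
\[
E_i(t)=C\sum\big\{\delta_k:\ i\in J_k,\text{ and }k>N\text{ or }t\ge\tfrac1{k+2}\big\}.
\]
\item[\bf H2] If $n\le N$, $p\in I_n$, and each of $b,b'$ is feasible at some time within $\Theta_n$ of $p$, then
\[
\tau_n^\sigma\big(b-\bar b(p)\big)-\tau_n^{-\sigma}\big(b'-\bar b(p)\big)\ge c\delta_n .
\]
\end{itemize}
If $n_0$ is large and $h\le\omega_N$, then for the scheme started from this population, $b(P_T)$ is feasible at time $T$.
\end{proposition}

\begin{theorem}[\bf Non-uniqueness for circuits]\label{thm:circuit}
For a circuit with $n_0$ large, \eqref{eq:flow} has a continuum of solutions that start from $P_0$ and are pairwise distinct at time $T$.
\end{theorem}

Both results are proved in Appendix~\ref{app:circuits}.

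\section{Two circuits}\label{sec:examples}
We give the masses $m_i$ and $\mu_n$ up to a common normalizing factor, which does not affect {\bf C1}--{\bf C3}. The first example uses new sites at each stage, and their masses decay fast enough to give smoothness. The second reuses six sites forever.

\begin{example}[A zigzag]\label{ex:zigzag}
Let $\Lambda=2$, $L_n=n^{-2}$, and
\[
e_n=L_n\big(2,(-1)^n\big),\quad f_n=L_n\big(\tfrac12,-(-1)^n\big),\quad u_n=\sum_{j>n}e_j,\quad v_n=u_n+f_n .
\]
The sites are the points $u_n$ for $n\ge n_0-1$ and $v_n$ for $n\ge n_0$, both with scale $L_n$. The scores are determined by $a_{u_{n_0-1}}=0$ and
\begin{equation}\label{eq:zigzag}
S_{u_{n-1}}-S_{u_n}=(x-u_n)\cdot e_n+n^{-5},\qquad S_{v_n}-S_{u_n}=(x-u_n)\cdot f_n+n^{-6}.
\end{equation}
Switch $n$ has source $u_n$. Its exit of sign $(-1)^n$ is $v_n$, and its other exit is $u_{n-1}$. The masses are $m_{u_n}=1/n!$, $m_{v_n}=n^2/n!$ and $\mu_n=2^{-n}/n!$.
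\end{example}

\begin{example}[Six sites]\label{ex:six}
Let $\Lambda=100$, let $n_0$ be a multiple of $3$, and put $\eta=(2\cdot10^9)^{-1}$, $\rho_k=10^{-6k}$ and $\sigma_k=(-1)^k$. All scales equal $1$. The sites are
\[
\begin{array}{c|cccccc}
i&1&2&3&4&5&6\\\hline
y_i&(0,0)&(1,0)&(2,1)&(0,-1)&(2,0)&(0,1)\\
a_i&0&1/2&-3/2&\eta&-5/2&-7/2\\
m_i&1&1&1&1/\eta&1&1
\end{array}
\]
The switches of cycle $k$, in chronological order, are
\[
\begin{array}{c|cccccc}
\text{type}&n&\text{source}&\text{exits }\sigma_k,\,-\sigma_k&\alpha_n^{\sigma_k},\,\alpha_n^{-\sigma_k}&z_n&\mu_n\\\hline
\mathrm{I}&3k+2&1&4,\ 2&\eta,\ 1/2&(-1/2,\eta)&\rho_k\\
\mathrm{II}&3k+1&5&2,\ 3&1,\ 1&(3,-1)&\rho_k/10\\
\mathrm{III}&3k&6&3,\ 1&2,\ 5/2&(-1,7/2)&\rho_k/100
\end{array}
\]
Type I amplifies a change in the load of site $1$, and types II and III carry the result back to site $1$. Each site belongs to infinitely many switches, so $r_i=0$ and $Q$ has six atoms.
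\end{example}

\begin{proposition}[\bf The examples are circuits]\label{prop:examples}
For large $n_0$, both examples satisfy {\bf C1}--{\bf C3} with constants independent of $n_0$. In Example~\ref{ex:zigzag}, $P_0,Q\in C_c^\infty$. In Example~\ref{ex:six}, $P_0\in L^q$ for all $q<\infty$.
\end{proposition}

Appendix~\ref{app:examples} proves this proposition and deduces Theorems~\ref{thm:smooth} and~\ref{thm:particles}.

\appendix

\section{Proofs of existence and uniqueness in Section \ref{sec:flow}}\label{app:flow}

\begin{lemma}\label{lem:cont}
On $\mathcal P(K)$, the maps $P\mapsto\psi_P$ and $P\mapsto\Phi_P$ are continuous for uniform convergence, and $P\mapsto R_P$ is continuous in total variation.
\end{lemma}
\begin{proof}
The functions $\psi_P$ are equi-Lipschitz, and their normalization makes them uniformly bounded. If $P^k\to P$, every uniform limit point of $\psi_{P^k}$ gives a normalized dual maximizer for $P$, so it equals $\psi_P$. The rest follows from \eqref{eq:gibbs} and \eqref{eq:Phi}.
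\end{proof}

We also use the superposition principle \cite[Theorem 8.2.1]{AGS}: a weakly continuous curve of probability measures that solves a continuity equation with a bounded Borel velocity is the family of marginals of a random integral curve. For a solution of \eqref{eq:flow}, it gives
\begin{equation}\label{eq:super}
Z_t\sim P_t,\qquad \dot Z_t=\nabla\Phi_{P_t}(Z_t)-Z_t .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Suppose that $P^k\to P$ weakly and that the densities are uniformly integrable. By Lemma~\ref{lem:cont} and convexity, $\nabla\Phi_{P^k}\to\nabla\Phi_P$ almost everywhere. Egorov's theorem then gives
\begin{equation}\label{eq:plans}
(\mathrm{id},\nabla\Phi_{P^k})_\#P^k\to(\mathrm{id},\nabla\Phi_P)_\#P\qquad\text{weakly}.
\end{equation}
Since $\partial\Phi_P$ is monotone, two particles of the scheme satisfy $|X_t-X_t'|\ge e^{-t}|X_0-X_0'|$. Hence $P_t(A)\le\sup\{P_0(A'):|A'|\le e^{dt}|A|\}$, and the scheme preserves uniform integrability on bounded time intervals. Part $(b)$ follows from \eqref{eq:plans} by induction on the steps.

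In $(a)$ the curves are equi-Lipschitz in $W_2$, so a subsequence converges locally uniformly in time. The limit is a curve of densities by uniform integrability. For a smooth function $\zeta$ and a grid time $t$,
\[
\E_{P_{t+h}}[\zeta]-\E_{P_t}[\zeta]=h\,\E_{P_t}\big[\nabla\zeta\cdot(\nabla\Phi_{P_t}-\mathrm{id})\big]+O(h^2).
\]
We sum over the steps and pass to the limit, using \eqref{eq:plans} and dominated convergence.

For $(c)$, $\D_\varepsilon(\cdot\|Q)$ is $W_2$-Lipschitz on $\mathcal P(K)$, and \eqref{eq:super} gives
\[
\D_\varepsilon(P_s\|Q)\le\tfrac12\E|Z_s-\nabla\Phi_{P_t}(Z_t)|^2+\varepsilon\D_{\mathrm{KL}}(R_{P_t}\|Q),
\]
with equality at $s=t$. For almost every $t$, both sides are differentiable at $s=t$. Their derivatives then agree and equal $-\E|\dot Z_t|^2$.
\end{proof}

\begin{lemma}\label{lem:kolmogorov}
If $d=1$ and $P,\tilde P$ have densities, then $\sup(F_{R_P}-F_{R_{\tilde P}})\le\sup(F_P-F_{\tilde P})$.
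\end{lemma}
\begin{proof}
Let $\kappa\ge0$ be the right-hand side and let $G=F_{R_P}-F_{R_{\tilde P}}$. The convex function $U(y)=\max_{x\in K}\{xy-\Phi_P(x)\}$ equals $y^2/2-\psi_P(y)$ on $\supp Q$. The optimal plan is supported on $\{x\in\partial U(y)\}$ and $P$ has no atoms, so $F_P(U'(y))=F_{R_P}(y)$ wherever $U'(y)$ exists. Define $\tilde U$ in the same way. At almost every $y$ with $G(y)>\kappa$,
\[
F_{\tilde P}(U'(y))\ge F_{R_P}(y)-\kappa>F_{\tilde P}(\tilde U'(y)),\qquad\text{and so}\qquad U'(y)>\tilde U'(y).
\]

Suppose that $G(y_0)>\kappa$. Put $y_-=\sup\{y<y_0:G(y)\le\kappa\}$ and $y_+=\inf\{y>y_0:G(y)\le\kappa\}$. Then $U-\tilde U$ is nondecreasing on $[y_-,y_+]$, and so is $dR_P/dR_{\tilde P}=e^{(U-\tilde U)/\varepsilon}$. Either $G(y_-)$ or the left limit of $G$ at $y_-$ is at most $\kappa$, so this ratio exceeds $1$ somewhere in $[y_-,y_0]$. Also $G(y_+)\le\kappa$, so the ratio is below $1$ somewhere in $(y_0,y_+]$. This contradicts monotonicity.
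\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Let $X_t$ and $Y_t$ be the left-continuous quantile functions of $P_t$ and $R_{P_t}$. For two independent copies of \eqref{eq:super}, $e^t|Z_t-Z_t'|$ is positive and nondecreasing almost surely. So the copies keep their order, and $F_{P_t}(Z_t)=F_{P_0}(Z_0)$. Integrating \eqref{eq:super} therefore gives
\begin{equation}\label{eq:quantile}
X_t(s)=e^{-t}X_0(s)+\int_0^te^{r-t}Y_r(s)\,dr
\end{equation}
for almost every $s$. By dominated convergence, the identity holds for all one-sided limits in $s$.

The function $\kappa(t)=\sup(F_{P_t}-F_{\tilde P_t})$ is continuous, because the measures have no atoms. If it ever exceeds $\kappa(0)$, there is a time $t>0$ with $\kappa(r)<\kappa(t)$ for all $r<t$. Choose $x$ attaining $\kappa(t)$, and put $s=F_{P_t}(x)$ and $s'=F_{\tilde P_t}(x)=s-\kappa(t)$. Then $X_t(s)\le x\le\tilde X_t(s'+)$.

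For $r<t$, Lemma~\ref{lem:kolmogorov} gives $Y_r(s)\ge\tilde Y_r(s-\kappa(r))\ge\tilde Y_r(s'+)$. Since $\tilde X_0$ is strictly increasing, $X_0(s)\ge\tilde X_0(s-\kappa(0))>\tilde X_0(s'+)$. Now \eqref{eq:quantile} gives $X_t(s)>\tilde X_t(s'+)$, a contradiction. We conclude by exchanging the two solutions. Existence is Proposition~\ref{prop:exist}$(a)$.
\end{proof}

\section{Proofs of the circuit results in Section \ref{sec:circuits}}\label{app:circuits}

Fix $P$ and write $b=b(P)$. Since $\psi_P$ is Lipschitz, \eqref{eq:gibbs} and \eqref{eq:Q} give, for $x\in K$ and $y\in\supp Q\cap B(y_i,r_i)$,
\[
x\cdot y-\tfrac12|y|^2+\psi_P(y)=S_i(x)+b_i-\log Z+O(r_i).
\]
Call $i$ \emph{active} at $x$ if its cluster contains a maximizer in \eqref{eq:Phi}. There is then a constant $C_1$ such that every active site $i$ satisfies
\begin{equation}\label{eq:active}
S_i(x)+b_i\ge S_j(x)+b_j-C_1(r_i+r_j)\qquad\text{for all }j .
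\end{equation}
The next lemma bounds $b$ and identifies the active sites at the same time.

\begin{lemma}\label{lem:static}
Let $X\sim P$ and let $A$ be a random nonempty set of sites. Suppose that $\underline R_i=\Prob(A=\{i\})$ and $\overline R_i=\Prob(i\in A)$ lie in $[m_ie^{-E_i},m_ie^{E_i}]$, where $E_i\ge0$. Suppose also that, almost surely, for each $j\notin A$ there is $i\in A$ with
\begin{equation}\label{eq:margin}
S_i(X)-S_j(X)>E_i+E_j+C_1(r_i+r_j).
\end{equation}
Then almost surely all sites active at $X$ belong to $A$, and $\underline R_i\le R_i\le\overline R_i$ for all $i$.
\end{lemma}
\begin{proof}
By \eqref{eq:active} and \eqref{eq:margin},
\begin{equation}\label{eq:defect}
\text{if $j\notin A$ is active, then $b_j-b_i>E_i+E_j$ for some $i\in A$.}
\end{equation}
An optimal plan provides a random site $\iota$, active at $X$, with $\Prob(\iota=i)=R_i$.

Let $\mathcal I=\{i:b_i>E_i\}$. If $A=\{i\}$ with $i\in\mathcal I$, then $\iota\in\mathcal I$ by \eqref{eq:defect}. Hence $\sum_{\mathcal I}R_i\ge\sum_{\mathcal I}\underline R_i$. But $R_i=m_ie^{-b_i}<\underline R_i$ on $\mathcal I$, so $\mathcal I$ is empty.

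Let $\mathcal I'=\{i:b_i<-E_i\}$. If $\iota\in\mathcal I'$, then $A$ meets $\mathcal I'$ by \eqref{eq:defect}. Hence $\sum_{\mathcal I'}R_i\le\sum_{\mathcal I'}\overline R_i$. But $R_i>\overline R_i$ on $\mathcal I'$, so $\mathcal I'$ is empty.

Thus $|b_i|\le E_i$ for all $i$, and \eqref{eq:defect} excludes active sites outside $A$. In particular $\iota\in A$, which gives the bounds on $R_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:track}]
Almost surely, each $Y_k$ is a convex combination of points in active clusters. This is clear when $Q$ has finite support. When the population has a density, $Y_k$ is a maximizer with law $R_{P_{kh}}\ll Q$, so it lies in a cluster.
\medskip

\noindent{\bf Size of the tolerances.} If $i\in J_k$ then $\ell_i\ge k^{-C}$. Hence
\begin{equation}\label{eq:tol1}
E_i(t)+r_i=o(\ell_i^2).
\end{equation}
For $n\le N$, $i\in J_n$ and $p\in I_n$, we also have
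\begin{equation}\label{eq:tol2}
E_i(t)+r_i=o\big(\gamma_n\max\{|t-p|,\Theta_n\}\big).
\end{equation}
For $r_i\le\omega_n$ this follows from \eqref{eq:scales}. If the sum defining $E_i(t)$ is not empty, let $k$ be its smallest index, so that $E_i(t)\le C\delta_k$. If $k\ge n-2$, we use \eqref{eq:scales} again. Otherwise $t-p\ge\frac1{k+2}-\frac1{k+3}$ and $\gamma_n\ge c\ell_i^3\ge k^{-C}$, which also gives \eqref{eq:tol2}.

When $|t-p|\le\Theta_n$ we have $t<1/(n-1)$, so $k\ge n-2$. Therefore, for $b$ feasible at such a time,
\begin{equation}\label{eq:small}
|b_i|+|\bar b_i(p)|\le C\delta_n\qquad(i\in J_n),
\end{equation}
where the bound on $\bar b$ comes from {\bf C3}. By {\bf H2} and \eqref{eq:small}, there is a number $\theta_0=\theta_0(n,p)$, with $|\theta_0|\le n^C\delta_n$, such that all these vectors $b$ satisfy
\begin{equation}\label{eq:theta0}
\tau_n^\sigma(b-\bar b(p))\ge-\theta_0+c\delta_n,\qquad \tau_n^{-\sigma}(b-\bar b(p))\le-\theta_0-c\delta_n .
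\end{equation}

\noindent{\bf The induction.} For a particle with label $p$, put $\theta=e^{t-p}-1$. We prove the following statements at the successive grid times $t<T$, and then at $t=T$.
\begin{itemize}
\item[(i)] The vector $b(P_t)$ is feasible, and almost every particle has only allowed active sites.
\item[(ii)] For almost every particle of a pulse $n\le N$, the exit $i_n^{-\sigma}$ is inactive. If $\theta\ge\theta_0$, the source is inactive too.
\end{itemize}
Assume that they hold at all grid times before $t$.
\medskip

\noindent{\bf Positions at time $t$.} A particle of anchor $i$ has moved only toward cluster $i$. It has travelled at most $CT\ell_i$, so it is still in $V_i$. By \eqref{eq:pulse} and \eqref{eq:small}, a particle of pulse $n\le N$ starts within $o(L_n)$ of $z_n$. It has moved only toward clusters of $J_n$, so it is still in $U_n$.

Fix such a particle and drop the index $n$ from $g,\alpha,\beta,\tau$. Let $\lambda^\pm_s$ be the weight of the exit $\pm$ in the convex combination used at time $s$, and let $\Gamma^\pm=\int_0^te^{s-p}\lambda_s^\pm ds$. The orthogonality in {\bf C1} gives
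\[
\frac{d}{ds}\big(e^{s}g^\pm(X_s)\big)=e^s\big(\alpha^\pm+\beta^\pm\lambda_s^\pm+O(\omega_n)\big).
\]
Together with \eqref{eq:pulse}, this yields
\begin{equation}\label{eq:gap}
e^{t-p}g^\pm(X_t)=\alpha^\pm\big(\theta-\tau^\pm(\bar b(p))\big)+\beta^\pm\Gamma^\pm+O(\omega_n).
\end{equation}
By the induction hypothesis, and because $h\le\omega_n$,
\begin{equation}\label{eq:Gamma}
\Gamma^{-\sigma}=0,\qquad \Gamma^\sigma\ge\theta-\theta_0-C\omega_n,\qquad \Gamma^\sigma=0\ \text{ if }t<p-\Theta_n .
\end{equation}

\noindent{\bf Proof of (i).} If $t<p-\Theta_n$, then \eqref{eq:gap} reads $e^{t-p}g^\pm=\alpha^\pm\theta+O(\delta_n)$. If $t>p+\Theta_n$, it gives
\[
e^{t-p}g^\sigma\ge(\alpha^\sigma+\beta^\sigma)\theta-n^C\delta_n,\qquad e^{t-p}g^{-\sigma}\le\alpha^{-\sigma}\theta+C\delta_n .
\]
In both cases, by {\bf C1} and \eqref{eq:scales}, the score of the one allowed site exceeds the other two scores in $J_n$ by at least $c\gamma_n|t-p|$. By \eqref{eq:tol2}, this proves \eqref{eq:margin} for $j\in J_n\setminus A_t$.

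It also shows that the highest score in $J_n$ always belongs to an allowed site. So {\bf C2} and \eqref{eq:tol1} prove \eqref{eq:margin} for $j\notin J_n$. For anchors we use \eqref{eq:anchor} and \eqref{eq:tol1}, and for pulses $n>N$ there is nothing to check. Lemma~\ref{lem:static} gives (i).
\medskip

\noindent{\bf Proof of (ii).} If $|t-p|>\Theta_n$, then (ii) follows from (i), since $|\theta_0|\ll\Theta_n$. Otherwise let $b=b(P_t)$, which is feasible by (i). By \eqref{eq:gap}, \eqref{eq:small} and $\Theta_n\delta_n\ll\omega_n$,
\[
D^\pm:=e^{t-p}\big(g^\pm(X_t)+b_{i_n^\pm}-b_{i_n^0}\big)=\alpha^\pm\big(\theta+\tau^\pm(b-\bar b(p))\big)+\beta^\pm\Gamma^\pm+O(\omega_n).
\]
Since $\omega_n\ll\gamma_n\delta_n$, inequalities \eqref{eq:theta0} and \eqref{eq:Gamma} imply
\[
D^{-\sigma}\le\alpha^{-\sigma}(\theta-\theta_0)-c\gamma_n\delta_n,\qquad D^\sigma\ge(\alpha^\sigma+\beta^\sigma)(\theta-\theta_0)+c\gamma_n\delta_n .
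\]
If $\theta<\theta_0$, then $D^{-\sigma}\le-c\gamma_n\delta_n$, and \eqref{eq:active} shows that $i_n^{-\sigma}$ is inactive. If $\theta\ge\theta_0$, then {\bf C1} gives $D^\sigma\ge\max\{0,D^{-\sigma}\}+c\gamma_n\delta_n$, and both $i_n^0$ and $i_n^{-\sigma}$ are inactive. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circuit}]
Define $P^{N,\sigma}$ by removing each pulse $n>N$ from $P_0$ and adding its mass to the anchor of $i_n^\sigma$. Then $P^{N,\sigma}\to P_0$ in $L^1$. We check {\bf H1} and {\bf H2} for this population.

A pulse $k\le N$ is allowed only at its source while $t<1/(k+2)$, and its mass is already counted in $m_{i_k^0}$. Any other pulse changes $\underline R_i$ and $\overline R_i$ only for $i\in J_k$, and by at most $\mu_k\le C\delta_km_i$. This proves {\bf H1}.

Let $n\le N$, $p\in I_n$ and $|t-p|\le\Theta_n$. The allowed sets at time $t$ agree with the script at time $p$, except for particles of pulses $n-1,n,n+1$ with labels within $C\Theta_n$ of $p$. So a feasible $b$ satisfies
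\begin{equation}\label{eq:window}
b_i=b_i^\sigma(p)+O(n^2\Theta_n\delta_n)\qquad(i\in J_n).
\end{equation}
The left-hand side of {\bf H2} is therefore $\frac12G_n(p)+o(\delta_n)$, and {\bf H2} follows from {\bf C3}.

Since $G_{n_0}(1/n_0)>0$, there is a site $i$ with $m_i^+(T)\ne m_i^-(T)$. The function
\begin{equation}\label{eq:H}
H(P)=R_P(B(y_i,r_i))
\end{equation}
is continuous on $\mathcal P(K)$ by Lemma~\ref{lem:cont}. The only vector feasible at time $T$ is $b^\sigma(T)$. By Proposition~\ref{prop:track}, the scheme with $h=\omega_N$ started from $P^{N,\sigma}$ has $H(P_T)=m_i^\sigma(T)$.

We finish as in Kneser's theorem for ordinary differential equations. Let $\kappa$ lie between $m_i^-(T)$ and $m_i^+(T)$. By Proposition~\ref{prop:exist}$(b)$, some convex combination of $P^{N,+}$ and $P^{N,-}$ leads to $H(P_T)=\kappa$. Letting $N\to\infty$, Proposition~\ref{prop:exist}$(a)$ gives a solution from $P_0$ with $H(P_T)=\kappa$.
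\end{proof}

\section{Proofs of Proposition \ref{prop:examples} and Theorems \ref{thm:smooth} and \ref{thm:particles}}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
{\bf The zigzag.} The increments of the intercepts in \eqref{eq:zigzag} are summable, so the intercepts are bounded. We have $e_n\perp f_n$, $\gamma_n=n^{-6}=L_n^3$ and $|z_n-u_n|=O(n^{-3})$. This gives {\bf C1}, and it suffices to check {\bf C2} on $B(u_n,L_n/10)$.

The pair $(e_j\cdot e_k,\,e_j\cdot f_k)/(L_jL_k)$ equals $(5,0)$ if $j-k$ is even, and $(3,2)$ if $j-k$ is odd. Let $x=u_n+\xi$ with $|\xi|\le L_n/10$. For $k<n$ we have $x-u_k=\xi-\sum_{k<j\le n}e_j$. Keeping only the term $j=k+1$, we obtain
\[
\max\{S_{u_{k-1}},S_{v_k}\}-S_{u_k}\le-2L_kL_{k+1}+\tfrac14L_k^2+k^{-5}\le-L_k^2 .
\]
For $k>n$ we have $x-u_k=\xi+\sum_{n<j\le k}e_j$. Keeping only $j=n+1$, and using $|e_k-f_k|=\frac52L_k$, we obtain
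\[
S_{u_{k-1}}-\max\{S_{u_k},S_{v_k}\}\ge L_kL_{n+1}-\tfrac14L_kL_n\ge\tfrac12L_kL_n .
\]
We now telescope. For $k<n$, the scores of $u_{k-1}$ and $v_k$ are at most $S_{u_{n-1}}-L_k^2$. For $k>n$, those of $u_k$ and $v_k$ are at most $S_{u_n}-\frac12L_nL_{n+1}$. This proves {\bf C2}.

Clearly $\mu_n\le\delta_nm_i$ on $J_n$. Let $\sigma=(-1)^n$, $t\in I_n$ and $w=b^\sigma(t)-b^{-\sigma}(t)$. Script $\sigma$ has sent pulse $n+1$ to $u_n$, and the other script has not. Hence
\[
w_{u_n}=-(1+o(1))\frac{\delta_n}{2n},\qquad |w_{v_n}|\le\frac{\delta_n}{n^2},\qquad |w_{u_{n-1}}|\le\frac{\delta_n}{n}.
\]
Thus $G_n(t)=n^6(w_{v_n}-w_{u_n})-n^5(w_{u_{n-1}}-w_{u_n})=(\frac12+o(1))n^5\delta_n$, which proves {\bf C3}.

Each cluster, anchor and pulse of index $n$ has unnormalized mass at most $n^2/n!$. It is a mixture of translates of some $\chi_r$ with $r\ge4^{-n}$. Its $C^k$ norm is therefore at most $C_k4^{(k+2)n}n^2/n!$, which is summable in $n$. So $P_0,Q\in C_c^\infty$.
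\medskip

\noindent{\bf Six sites.} Condition {\bf C1} is read off the tables. At the points $z_n$ of types I, II and III, the vectors $(S_1,\dots,S_6)$ are
\[
(0,0,\eta-\tfrac52,0,-\tfrac72,\eta-\tfrac72),\quad (0,\tfrac72,\tfrac72,1+\eta,\tfrac72,-\tfrac92),\quad (0,-\tfrac12,0,\eta-\tfrac72,-\tfrac92,0).
\]
This proves {\bf C2}. Also $\mu_n$ is comparable to $\delta_n$.

During cycle $k$, put $w=m^{\sigma_k}(t)-m^{-\sigma_k}(t)$. Then $w_5=w_6=0$ and $b_i^{\sigma_k}-b_i^{-\sigma_k}=-w_i/m_i+O(\rho_k^2)$. The earlier cycles have total mass at most $2\rho_{k+1}$. We compute $G_n$ up to $O(\rho_k^2)$.
\begin{itemize}
\item Type I: $G_n=(\eta^{-1}-2)w_1+2w_2-w_4$. Here $w_1=(\rho_{k+1}-\rho_{k+2}+\cdots)/100\ge\rho_{k+1}/200$ and $|w_2|,|w_4|\le2\rho_k$.
\item Type II: $G_n=w_3-w_2$. Here $w_2\le-0.9\rho_k+2\rho_{k+1}$ and $w_3\ge-0.1\rho_k-2\rho_{k+1}$.
\item Type III: $G_n=\frac25w_1-\frac12w_3$. Here $w_3\le-0.09\rho_k+2\rho_{k+1}$ and $w_1\ge-0.01\rho_k-2\rho_{k+1}$.
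\end{itemize}
It follows that
\begin{equation}\label{eq:gains}
G_n\ge3\rho_k\ \text{ for type I},\qquad G_n\ge0.04\rho_k\ \text{ for types II and III},
\end{equation}
which proves {\bf C3}.

The curve $z_n(p)$ is $Cn^2\delta_n$-Lipschitz, so $x_n'(p)=z_n-y_{i_n^0}+o(1)$, and $|z_n-y_{i_n^0}|\ge\frac12$. The labels $p$ for which $x_n(p)$ lies in a given ball of radius $\omega_n$ therefore have measure at most $C\omega_n$. So pulse $n$ has density at most $C\mu_n/(|I_n|\omega_n)\le Cn^2e^{\sqrt n}$. Its $L^q$ norm is at most $C\delta_n^{1/q}n^2e^{\sqrt n}$, which is summable.
\end{proof}

Dilation by $\sqrt\varepsilon$ maps the flow and the scheme with parameter $1$ to those with parameter $\varepsilon$. We may therefore assume $\varepsilon=1$ in the two remaining proofs.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
For $d=2$, apply Theorem~\ref{thm:circuit} to Example~\ref{ex:zigzag}. The $C^k$ estimate above also shows that $P^{N,\pm}\to P_0$ in every $C^k$.

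For $d>2$, take the product of all measures with a fixed density $\nu\in C_c^\infty(\R^{d-2})$. Projection onto $\R^2$ does not increase either term of \eqref{eq:div}, so the minimizer for $(P\otimes\nu,Q\otimes\nu)$ is $R_P\otimes\nu$. The optimal map fixes the last $d-2$ coordinates. Hence products of solutions with $\nu$ are solutions, and the same holds for schemes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:particles}]
Let $d=2$ and take Example~\ref{ex:six}. Part $(a)$ is Theorem~\ref{thm:circuit}. For $(b)$, we sample each particle together with its anchor index, or its pulse index and label. We keep the unnormalized masses, so each particle has mass $(5+\eta^{-1})/M$. For large $M$, choose $k_*$ with $\rho_{k_*+1}\le M^{-1/2}<\rho_{k_*}$. Put $\rho=\rho_{k_*+1}$ and $N=3k_*+2$. Then $h\le1/M\le C\delta_N^2\le\omega_N$.
\medskip

\noindent{\bf Two events of positive probability.} Let $\xi_i$ be the empirical mass of anchor $i$ minus its true mass. For each pulse, take the largest absolute difference between empirical and true mass over all intervals of labels. Let $\mathcal E$ be the sum of these quantities over the pulses. Define
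\[
\Omega_\pm=\big\{|\xi_1\mp20\rho|\le\rho,\quad |\xi_i|\le\rho\text{ for }i=2,3,5,6,\quad \mathcal E\le\rho\big\}.
\]
The vector $\sqrt M(\xi_i)_{i\ne4}$ has a nondegenerate Gaussian limit, whose covariance tends to a nondegenerate matrix as $n_0\to\infty$. Also $\sqrt M\rho\in[10^{-6},1]$. So the conditions on $\xi$ have probability at least $2p_0$ for large $M$, where $p_0>0$ does not depend on $n_0$.

Let $F(p)\le\frac12$ be the probability that a particle belongs to pulse $n$ and has label at most $p$, and let $\widehat F(p)$ be the empirical frequency. Doob's $L^2$ inequality for the martingale $(\widehat F-F)/(1-F)$ gives $\E\sup|\widehat F-F|\le C\sqrt{\mu_n/M}$. Hence $\Prob(\mathcal E>\rho)\le C\sum_{n\ge n_0}\sqrt{\mu_n}\le p_0$ for large $n_0$. It follows that $\Prob(\Omega_\pm)\ge p_0$ for large $M$.
\medskip

\noindent{\bf Each event selects a script.} On $\Omega_\pm$ we verify {\bf H1} and {\bf H2} for the empirical population, with $\sigma=\pm\sigma_{k_*}$. Conservation of mass gives $|\xi_4|\le26\rho$. The pulses $n>N$ have true mass at most $2\rho$. So $\underline R_i$ and $\overline R_i$ differ from their values for $P^{N,\sigma}$ by $\xi_i$, up to an error of at most $3\rho$. Every site belongs to one of the switches $N+1,N+2,N+3$, and $\rho=\delta_{N+1}$. Hence {\bf H1} holds.

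By \eqref{eq:window}, every vector that occurs in {\bf H2} has the form
\[
b_i=b_i^\sigma(p)-\zeta_i/m_i+o(\delta_n)\quad(i\in J_n),\qquad |\zeta_i|\le30\rho,\qquad \pm\zeta_1\ge16\rho .
\]
The left-hand side of {\bf H2} is thus $\frac12G_n(p)+o(\delta_n)$, plus a contribution from the vectors $\zeta$ of $b$ and $b'$. Let $n$ belong to cycle $k\le k_*$.
\begin{itemize}
\item For types II and III, the contribution has absolute value at most $120\rho\le10^{-3}\rho_k$.
\item For type I with $k<k_*$, it has absolute value at most $31\rho/\eta\le0.1\rho_k$, because $\rho\le10^{-12}\rho_k$.
\item For type I with $k=k_*$, it is at least $16\rho/\eta-150\rho>0$. Indeed, site $4$ is the exit $\sigma$ on $\Omega_+$ and the exit $-\sigma$ on $\Omega_-$, so its term contributes $\pm(\zeta_1/\eta-\zeta_4)$.
\end{itemize}
By \eqref{eq:gains}, {\bf H2} holds. The constants in {\bf H1} and {\bf H2} do not depend on $n_0$ or $M$, and we now fix $n_0$.
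\medskip

\noindent{\bf Conclusion.} We return to normalized masses. By Proposition~\ref{prop:track}, the function \eqref{eq:H} satisfies
\[
H(\widehat P_T^M)=m_i^{\pm\sigma_{k_*}}(T)+O(M^{-1/2})\qquad\text{on }\Omega_\pm .
\]
The numbers $m_i^+(T)$ and $m_i^-(T)$ are distinct and do not depend on $M$, and $H$ is uniformly continuous on the compact space $(\mathcal P(K),W_2)$. So there is $c_0\in(0,p_0]$ such that, for large $M$, every outcome on $\Omega_+$ is at distance at least $2c_0$ from every outcome on $\Omega_-$. For each $\nu$, one of the two events therefore forces $W_2(\widehat P_T^M,\nu)\ge c_0$.

For $d>2$, place $Q$ in $\R^2\times\{0\}$ and multiply $P_0$ by a smooth compactly supported density on $\R^{d-2}$. Then $\Phi_P$ depends only on the first two coordinates and on their distribution. These coordinates follow the planar dynamics, while the others are multiplied by $e^{-t}$. This gives $(a)$. Part $(b)$ follows because projection does not increase $W_2$.
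\end{proof}

\end{document}
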